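# Two-sample test for equal distributions in separable metric spaces: An exact chi-square-type null distribution for the maximum mean discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests based on the maximum mean discrepancy (MMD) are usually calibrated by permutation or through a $\chi^2$-type mixture. The second method is justified only asymptotically, and its size can be far from the nominal level. We show that it can be made exact. A randomized correction, computed in one pass through the Gram matrix, turns the unbiased MMD statistic into a statistic whose conditional null distribution is exactly a $\chi^2$-type mixture with known weights. This holds for all sample sizes of at least two, equal or not, and for every kernel, distribution and dimension. For comparable sample sizes and a kernel of bounded kurtosis, the correction is of order $n^{-1/6}$ null standard deviations, whatever the dimension. A truncated version of the test always has size between $\epsilon-5\cdot10^{-9}$ and the nominal level $\epsilon$. Its p-value is asymptotically that of the complete permutation test, under arbitrary alternatives. For bounded kernels the agreement holds in relative error, down to p-values smaller than any power of $n$.

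**MSC2020 subject classifications:** Primary 62G10; secondary 62E15, 62H15.

**Keywords and phrases:** Chi-square-type mixture, exact test, Gaussian coupling, maximum mean discrepancy, two-sample problem.

## 1. Introduction

### 1.1. Two-sample problem and its calibration

Suppose that two groups of gene expression profiles, curves or graphs are to be compared. A kernel reduces such data to a Gram matrix, and the MMD statistic [7] measures how well this matrix separates the groups. The statistic is easy to compute, but its null distribution depends on the unknown common law.

The complete permutation test solves this problem in principle. In practice it is replaced by a Monte Carlo version, whose smallest p-value is about the reciprocal of the number of replicates. This becomes expensive when many hypotheses are screened at small levels. An analytic reference distribution has no such limit, but one needs to know that it is correct for the sample sizes and the dimension at hand.

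### 1.2. Existing permutation-free tests

Gretton et al. [7] obtained distribution-free critical values from concentration inequalities. These are valid in finite samples but conservative. Gretton et al. [8] estimated the weights of the limiting $\chi^2$-type mixture by the eigenvalues of the centered Gram matrix.

Zhang and Smaga [22] asked for a test that allows unequal sample sizes, needs no permutation, and keeps its level and reasonable power for every sample size and dimension. They found that the spectral test can have empirical size $0.2\%$ at level $5\%$ [22, Table 5]. They obtained much better sizes by matching three cumulants computed from the off-diagonal entries of the Gram matrix. Their test has no finite-sample guarantee, however. Three cumulants do not determine the limiting mixture, and at small levels the approximation can inflate the type I error [21].

Other approaches change the statistic or the regime. The cross and martingale statistics [18, 3] have normal limits, at some cost in power. The usual statistic has a normal limit in certain high-dimensional settings [6]. In these works the level is asymptotic. Lacroix et al. [15] give nonasymptotic upper bounds on the null quantiles of a truncated and normalized statistic. Permuting bins of observations [5] keeps the level and reduces the cost, but still requires replicates.

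Invariance principles [17, 16, 11] compare the laws of quadratic forms with those of their Gaussian counterparts. With explicit constants, such a comparison gives a valid test by enlarging the critical value, and that test is very conservative at realistic sample sizes. To our knowledge, no existing test combines exact size, freedom from resampling, and the asymptotic power of the complete permutation test.

### 1.3. Goals and results

We construct a test that meets the requirements of [22] in the following form.

- Its statistic has exactly a $\chi^2$-type mixture as its conditional null distribution, with no assumption on the kernel, the distribution or the ratio of the sample sizes (Theorem 3.1).
- Its statistic differs from the usual one by an amount that is controlled by the row norms of the centered Gram matrix and is negligible under a dimension-free moment condition (Theorems 3.2 and 3.3).
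- After a truncation, its p-value is close to the complete permutation p-value for every assignment of the group labels, and hence under every alternative (Theorem 3.4).

A variant needs no condition on the Gram matrix at all (Theorem 4.1).

The starting point is the deletion of the diagonal in [22]. A quadratic form without a diagonal is affine in each variable. This allows us to carry out Lindeberg's replacement argument on the observed labels themselves. The labels are exchanged one at a time for exactly normal variables. One auxiliary normal variable is carried through all the exchanges and absorbs the changes in the statistic.

Bell and Doksum [1] used random normal scores to obtain exact normal-theory distributions. Applied separately to binary labels, such scores lose a fixed fraction of the signal, and the auxiliary variable is what prevents this loss. Its role resembles that of the demon of Creutz [4]. Each exchange uses a quantile transformation, as in [14], and stepwise transport with Gaussian smoothing was used for sums in [20].

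Section 2 defines the statistic, Section 3 gives its properties, and Section 4 discusses computation. Section 5 contains concluding remarks. All proofs are in Appendix A. Throughout, $C$ and $c$ denote positive absolute constants unless stated otherwise.

## 2. Hypotheses and test statistic

We observe independent i.i.d. samples of sizes $2\le n_1\le n_2$ from laws $P_1$ and $P_2$ on a separable metric space, and test
$$H_0:P_1=P_2\quad\text{versus}\quad H_1:P_1\ne P_2 .$$
Put $n=n_1+n_2$ and $\tau=n_1/n$. Let $y_1,\dots,y_n$ be the pooled sample. Set $\ell_i=1$ if $y_i$ belongs to the first sample and $\ell_i=0$ otherwise.

Let $K_{ij}=K(y_i,y_j)$ for a symmetric kernel $K$. The kernel may depend on the unordered pooled sample, as it does when its width is the median distance. The statistic of [22] is
$$T_n=\frac{n_1n_2}{n}(S_{11}+S_{22}-2S_{12}),$$
where $S_{11}$, $S_{22}$ and $S_{12}$ are the averages of $K_{ij}$, $i\ne j$, within the first sample, within the second sample, and between the samples.

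Let $r_i=\sum_{j\ne i}K_{ij}$ and $r=\sum_ir_i$. The U-centered matrix [19] is defined by $K^U_{ii}=0$ and
$$K^U_{ij}=K_{ij}-\frac{r_i+r_j}{n-2}+\frac{r}{(n-1)(n-2)}\qquad(i\ne j).$$
Its rows sum to zero. Set
$$A=c_nK^U,\qquad c_n=\frac{n_1n_2(n-2)}{n^2(n_1-1)(n_2-1)}\le\frac4n .$$
If $A=0$, then $T_n=0$ for all labels, and we report an independent uniform variable as the p-value. From now on $A\ne0$.

Let $a_i$ be the Euclidean norm of the $i$th row of $A$. Number the observations so that $a_1\ge\dots\ge a_n$, breaking ties at random, and put
$$\sigma^2=2\sum_{i=1}^na_i^2,\qquad \delta=\Big(\sum_{i=1}^na_i^3\Big)^{1/3}.\tag{1}$$

For $1\le i<n$, write $N_i=n-i$ and
$$h_i=\Big(\frac{N_i}{N_i+1}\Big)^{1/2}\big(0,\dots,0,1,-N_i^{-1},\dots,-N_i^{-1}\big)^\top,$$
with the entry $1$ in position $i$. These Helmert vectors form an orthonormal basis of the vectors with zero sum. Let $H=(h_1,\dots,h_{n-1})$ and $B=(b_{ij})=H^\top AH$. Finally, with $\nu^2=n_1n_2/\{n(n-1)\}$, put
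$$\pi_i=\frac{n_1-\sum_{j<i}\ell_j}{N_i+1},\qquad \kappa_i=\frac{(1+1/N_i)^{1/2}}{\nu},\qquad \zeta_i=\kappa_i(\ell_i-\pi_i).$$

**Lemma 2.1.** *For every assignment of the labels, $T_n=\zeta^\top B\zeta$.*

We now exchange $\zeta$ for a vector $g$. Draw standard normal variables $Z_{n-1},W_1,\dots,W_{n-1}$, independent of each other and of the data. For $i=n-1,n-2,\dots,1$, compute
$$s_i=2\sum_{j<i}b_{ij}\zeta_j+2\sum_{j>i}b_{ij}g_j,\qquad t_i=\frac{\kappa_is_i}{\delta},\tag{2}$$
$$X_i=\Phi^{-1}\big\{\pi_i\Phi\big(Z_i+t_i(\ell_i-1)\big)+(1-\pi_i)\Phi(Z_i+t_i\ell_i)\big\},\tag{3}$$
$$g_i=\frac{s_iX_i+\delta W_i}{(s_i^2+\delta^2)^{1/2}},\qquad Z_{i-1}=\frac{\delta X_i-s_iW_i}{(s_i^2+\delta^2)^{1/2}}.\tag{4}$$
Here $\Phi$ is the standard normal distribution function. The new test statistic is
$$T_n^*=g^\top Bg .$$

In words, $s_i$ is the coefficient of the $i$th variable in the off-diagonal part of the current quadratic form. Step (3) transforms $s_i\zeta_i+\delta Z_i$ into a normal variable. Step (4) splits that variable again, as $s_ig_i+\delta Z_{i-1}$.

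## 3. Finite-sample and asymptotic properties

Let $P_*$ be the probability under which the ordered pooled sample is fixed, the labels are uniform over their $\binom n{n_1}$ assignments, and the auxiliary variables are drawn as above. Under $H_0$, this is the true conditional law given the ordered sample. We write $\|\cdot\|_k$ for the norm of $L^k(P_*)$.

### 3.1. Exact null distribution

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$.

**Theorem 3.1.** *Under $P_*$, the vector $g$ is standard normal. Consequently,*
$$T_n^*\overset d=\sum_{r=1}^n\lambda_r(\chi^2_{1,r}-1),\tag{5}$$
*where the $\chi^2_{1,r}$ are independent $\chi_1^2$ variables. If $\bar F$ is the upper tail function of (5), then $p^*=\bar F(T_n^*)$ is exactly uniform on $(0,1)$ under $H_0$.*

**Remark 3.1.** The variance of (5) is $\sigma^2=2\operatorname{tr}A^2$, and its third cumulant is $8\operatorname{tr}A^3$. These are sums over distinct pairs and triples, of the same form as the estimators in [22, (27)]. Theorem 3.1 remains true for any $\delta>0$ determined by the pooled sample.

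The next result bounds the correction.

**Theorem 3.2.** *For every Gram matrix and every real $k\ge2$,*
$$\|T_n^*-T_n\|_k\le C_0\,\tau^{-3}k^{5/2}\delta,\qquad C_0=2\cdot10^5 .$$

For comparable sample sizes, the correction is therefore negligible when the observable ratio $\delta/\sigma$ tends to zero. We give two sufficient conditions, neither of which assumes $H_0$. Write $\sigma_+^2=2\sum_r\max(\lambda_r,0)^2$.

**Theorem 3.3.**

*(a) If $K$ is nonnegative definite and $|K|\le B_K$, then*
$$\frac\delta\sigma\le C\Big(\frac{B_K^2}{n\sigma^2}\Big)^{1/6},\qquad \sigma^2-\sigma_+^2\le\frac{CB_K^2}{n}.$$

*(b) Let the space, the laws $P_1,P_2$ and a nonrandom kernel vary with $n$, with $\tau$ bounded away from zero. Let $y,y'$ be independent with law $P=\tau P_1+(1-\tau)P_2$, and let $\tilde K$ be $K$ centered in both arguments with respect to $P$. Suppose that*
$$0<M_2=E\tilde K^2(y,y')<\infty,\qquad \rho_n=\frac{E\tilde K^4(y,y')}{M_2^2}=o(n).$$
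*Then $\sigma^2/(2M_2)\to1$ in probability and $\delta/\sigma=O_p\{(\rho_n/n)^{1/6}\}$.*

Part (b) places no restriction on the dimension or on the decay of the eigenvalues.

### 3.2. Power

Let $\Pi(t)=P_*(T_n\ge t)$. The p-value of the complete permutation test is $p_{\rm perm}=\Pi(T_n)$, evaluated at the observed labels.

Theorem 3.2 concerns uniformly distributed labels. To cover all alternatives, we truncate the correction. Put
$$k=20+(\sigma/\delta)^{1/4},\qquad \eta=eC_0\tau^{-3}k^{5/2}\delta .\tag{6}$$
Let $\tilde T_n$ be the point of $[T_n-\eta,T_n+\eta]$ nearest to $T_n^*$, and set
$$\tilde p=\bar F(\tilde T_n)+e^{-k}.$$

**Theorem 3.4.**

*(a) For every Gram matrix and every $0<\epsilon<1$,*
$$\epsilon-2e^{-k}\le P_*(\tilde p\le\epsilon)\le\epsilon .$$

*The remaining inequalities hold for every Gram matrix, every assignment of the labels and every value of the auxiliary variables.*

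*(b)* $\ \Pi(T_n+2\eta)\le\tilde p\le\Pi(T_n-2\eta)+2e^{-k}$.

*(c)* $\ |\tilde p-p_{\rm perm}|\le C(\eta/\sigma)^{1/2}+2e^{-k}$.

*(d) If $k\eta\le c\,\sigma_+$, then* $\ |\tilde p-p_{\rm perm}|\le C(k\eta/\sigma_+)^{1/3}\,p_{\rm perm}+3e^{-k}$.

Since $k\ge20$, the size in (a) is always within $5\cdot10^{-9}$ of the nominal level.

**Corollary 3.1.** *Let the space, the kernel and $P_1,P_2$ vary arbitrarily with $n$, with $\tau$ bounded away from zero.*

*(a) If $\delta/\sigma\to0$ in probability, then $\tilde p-p_{\rm perm}\to0$ in probability.*

*(b) Suppose that $\delta/\sigma\to0$ in probability under a sequence of null distributions. Under this sequence, and under all alternatives contiguous to it, the level-$\epsilon$ tests based on $p^*$, $\tilde p$ and $p_{\rm perm}$ agree with probability tending to one.*

*(c) Suppose that $K$ is nonnegative definite, that $|K|\le1$, and that $\sigma$ exceeds a fixed positive number with probability tending to one. Then, for some $c'>0$ and with probability tending to one,*
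$$|\tilde p-p_{\rm perm}|\le o(1)\,p_{\rm perm}+3\exp(-c'n^{1/24}).$$

By (a), the power of the new test lies, up to $o(1)$, between the powers of the complete permutation test at levels $\epsilon-o(1)$ and $\epsilon+o(1)$. By (c), its p-value has vanishing relative error in a range that no polynomial number of uniformly sampled permutations can resolve.

## 4. Implementation

Given the Gram matrix, $A$ is computed in $O(n^2)$ operations. The same is true of $B$, because multiplication by $H$ uses only cumulative sums. Each step (2)–(4) takes $O(n)$ operations, two evaluations of $\Phi$ and one of $\Phi^{-1}$. The whole correction thus has the same order of cost as one evaluation of $T_n$.

The p-value requires the eigenvalues of $A$ and one numerical inversion of a characteristic function [12]. The matrix computations therefore cost $O(n^3)$, as for the tests of [8, 22]. When several labelings are tested on the same observations, the eigenvalues are computed once.

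The ratio $\delta/\sigma$ need not be small when a few observations dominate the Gram matrix. In that case their labels can be left unexchanged. Put
$$m=\lfloor\log_2n\rfloor,\qquad\delta=\sigma(m+1)^{-1/6}.\tag{7}$$
Run (2)–(4) for $i=n-1,\dots,m+1$ only, and define
$$T^*_{n,m}=w^\top Bw+\delta Z_m,\qquad w=(\zeta_1,\dots,\zeta_m,g_{m+1},\dots,g_{n-1})^\top .$$

**Theorem 4.1.** *Under $P_*$, the vector $(Z_m,g_{m+1},\dots,g_{n-1})$ is standard normal and independent of $\ell_1,\dots,\ell_m$. Hence the law of $T^*_{n,m}$ is a known continuous mixture of at most $n$ laws of Gaussian quadratic polynomials, and its tail function $\bar F_m$ gives an exactly uniform p-value under $H_0$.*

*If $T^*_{n,m}$, $\bar F_m$ and (7) are used to define $\tilde p$, then parts (a) and (b) of Theorem 3.4 hold, and*
$$\eta\le C\tau^{-3}\sigma(\log n)^{-1/16},\qquad k\ge(\log n)^{1/24}$$
*for every Gram matrix.*

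The mixture components share their quadratic part, so one eigendecomposition suffices. For comparable sample sizes, the complete permutation test is thus reproduced up to a shift of $o(\sigma)$ in the statistic and $o(1)$ in the level, uniformly over all kernels and distributions.

## 5. Concluding remarks

A $\chi^2$-type mixture can serve as an exact finite-sample reference distribution for MMD testing, with no asymptotic loss against the complete permutation test. The procedure is randomized. This cannot be avoided if the conditional null distribution is to be continuous.

We do not claim that the rate in Theorem 3.2 is optimal, and we have not optimized its constant. With this constant, the truncation in (6) has no effect at ordinary sample sizes. Its purpose is to extend the asymptotic comparison to alternatives that are not contiguous. The exactness of $p^*$ involves neither the constant nor the truncation.

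We report no numerical experiments, and the best choice of $\delta$ for small samples remains to be studied. The proof of Theorem 3.1 uses only that $s_i$ is a function of $\ell_1,\dots,\ell_{i-1}$ and $g_{i+1},\dots,g_{n-1}$, so the construction is also available for multilinear statistics of higher degree.

## Appendix A: Proofs

Put $\beta=2/\sqrt\tau$ and $v_i=\kappa_i^2\pi_i(1-\pi_i)$. Since $\nu^2\ge\tau/2$ and $\tau\le1/2$,
$$\kappa_i\le\beta,\qquad \nu^{-2}\le\beta^2/2,\qquad\beta^2\ge8 .$$
Under $P_*$, given $\ell_1,\dots,\ell_{i-1}$, the label $\ell_i$ is Bernoulli with mean $\pi_i$. Thus the $\zeta_i$ are martingale differences with conditional variances $v_i$.

**Proof of Lemma 2.1.** Subtracting $d_i+d_j$ from each off-diagonal $K_{ij}$ does not change $S_{11}+S_{22}-2S_{12}$. We may therefore replace $K$ by $K^U$.

Let $q=\ell^\top K^U\ell$. Because the rows of $K^U$ sum to zero, its sums over the two within-sample blocks and over one between-sample block are $q$, $q$ and $-q$. Hence
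$$T_n=\frac{n_1n_2}{n}\Big\{\frac1{n_1(n_1-1)}+\frac1{n_2(n_2-1)}+\frac2{n_1n_2}\Big\}q=\frac{(n-1)(n-2)}{n(n_1-1)(n_2-1)}\,q=\frac{\ell^\top A\ell}{\nu^2}.$$
Now $A=HBH^\top$, and $\sum_{j>i}\ell_j=(N_i+1)\pi_i-\ell_i$ gives $h_i^\top\ell=\nu\zeta_i$. □

**Lemma A.1.** *Let $\delta>0$. Under $P_*$, for each $0\le i\le n-1$, the vector $(Z_i,g_{i+1},\dots,g_{n-1})$ is standard normal and independent of $(\ell_1,\dots,\ell_i)$.*

**Proof of Lemma A.1.** The assertion holds for $i=n-1$. Suppose that it holds for some $i\ge1$, and let $\mathcal G$ be generated by $\ell_1,\dots,\ell_{i-1},g_{i+1},\dots,g_{n-1}$.

The variables $\pi_i$, $s_i$ and $t_i$ are $\mathcal G$-measurable. By the induction hypothesis, given $\mathcal G$, the variables $\ell_i$ and $Z_i$ are independent, with laws Bernoulli$(\pi_i)$ and $\mathcal N(0,1)$. The conditional distribution function of $Z_i+t_i\ell_i$ is therefore
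$$x\mapsto\pi_i\Phi(x-t_i)+(1-\pi_i)\Phi(x).$$
It is continuous, and (3) evaluates it at $x=Z_i+t_i\ell_i$. Thus $X_i$ is standard normal given $\mathcal G$.

The variable $W_i$ has not been used in earlier steps, so $(X_i,W_i)$ is a standard normal pair given $\mathcal G$. The map (4) is orthogonal and $\mathcal G$-measurable. Hence $(g_i,Z_{i-1})$ is a standard normal pair independent of $\mathcal G$. Together with the induction hypothesis, this proves the assertion for $i-1$. □

**Proof of Theorem 3.1.** Take $i=0$ in Lemma A.1. The matrices $A$ and $B$ have the same nonzero eigenvalues, and $\operatorname{tr}A=0$. This gives (5). The law is continuous because $A\ne0$, so $p^*$ is uniform. □

Define the error of the $i$th exchange by
$$D_i=(s_ig_i+\delta Z_{i-1})-(s_i\zeta_i+\delta Z_i)=(s_i^2+\delta^2)^{1/2}X_i-s_i\zeta_i-\delta Z_i .$$

**Lemma A.2.** *For all values of the variables,*
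$$|D_i|\le14\beta^3\delta^{-2}|s_i|^3(1+|Z_i|)^2+\delta\beta^{-6}|v_i-1|^3 .$$

**Proof of Lemma A.2.** Omit the index $i$, and put
$$u=s/\delta,\qquad y=Z+u\zeta,\qquad R=(1+u^2)^{1/2},\qquad a=\beta|u|,\qquad Y=1+|Z| .$$
Then $D/\delta=RX-y$. Let $\zeta'$ take the values $\kappa(1-\pi)$ and $-\kappa\pi$ with probabilities $\pi$ and $1-\pi$. It has mean zero and variance $v$, and $|u\zeta'|\le a$. Equation (3) reads
$$\Phi(X)=E\Phi(y-u\zeta'),$$
with the expectation over $\zeta'$ only. In particular, $|X-y|\le a$. Also $|y-Z|\le a$ and $0\le R-1\le\min(a,a^2/2)$.

If $aY\ge1$, then
$$|RX-y|\le(R-1)(|Z|+2a)+a\le\tfrac12a^2Y+2a^2+a\le4a^3Y^2,$$
which suffices.

Suppose that $aY<1$. Then $a<1$ and $|y|\le Y$. Let $\varphi=\Phi'$. For $|x-y|\le a$,
$$\Big|\log\frac{\varphi(y)}{\varphi(x)}\Big|\le\tfrac32aY,\qquad|\varphi''(x)|=|x^2-1|\varphi(x)\le4eY^2\varphi(y).$$
Taylor's formula gives
$$\Phi(X)-\Phi(y)=\varphi(y)\big(-\tfrac12u^2vy+\omega\big),\qquad|\omega|\le2a^3Y^2 .$$
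By the mean value theorem, $X-y=\theta(-\frac12u^2vy+\omega)$ with $|\log\theta|\le\frac32aY$. Thus $|\theta-1|\le4aY$ and $\theta\le5$. Since $u^2v\le a^2$,
$$\big|X-y+\tfrac12u^2vy\big|\le12a^3Y^2 .$$

Now write $RX-y=(X-y)+(R-1)y+(R-1)(X-y)$, and use $|R-1-u^2/2|\le a^4/8$. We obtain
$$|RX-y|\le\tfrac12u^2|v-1|Y+13a^3Y^2 .$$
Finally, Young's inequality gives
$$u^2|v-1|Y=(a^2Y)(\beta^{-2}|v-1|)\le a^3Y^{2}+\beta^{-6}|v-1|^3 .\qquad\square$$

**Lemma A.3.** *Let $0\le m\le n-2$, let $\delta>0$ satisfy $\delta^3\ge\sum_{i>m}a_i^3$, and let $w=(\zeta_1,\dots,\zeta_m,g_{m+1},\dots,g_{n-1})^\top$. For $\theta\in\{0,1\}$ and $k\ge2$,*
$$\|w^\top Bw+\theta\delta Z_m-T_n\|_k\le C_0\tau^{-3}k^{5/2}\delta .$$

**Proof of Lemma A.3.** Sums over $i$ run from $m+1$ to $n-1$. The $i$th exchange changes the quadratic form by $s_i(g_i-\zeta_i)+b_{ii}(g_i^2-\zeta_i^2)$, and $s_i(g_i-\zeta_i)=D_i+\delta(Z_i-Z_{i-1})$. By Lemma 2.1,
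$$w^\top Bw+\theta\delta Z_m-T_n=\delta\{Z_{n-1}-(1-\theta)Z_m\}+\sum_iD_i+\sum_ib_{ii}(g_i^2-\zeta_i^2).\tag{8}$$

*Step 1: matrix bounds.* Because the $a_i$ decrease,
$$\Big(\sum_jb_{ij}^2\Big)^{1/2}=\|Ah_i\|\le a_i+N_i^{-1}\sum_{j>i}a_j\le2a_i .$$
Because $A_{ii}=0$, the Cauchy–Schwarz inequality gives
$$|b_{ii}|\le\frac2{N_i}\Big|\sum_{j>i}A_{ij}\Big|+\frac1{N_i^2}\sum_{j>i}\Big|\sum_{l>i}A_{jl}\Big|\le\frac{3a_i}{\sqrt{N_i}} .$$
Hölder's inequality, with $\sum_{N\ge1}N^{-3}<1.21$ and $\sum_{N\ge1}N^{-3/2}<2.62$, then yields
$$\Big(\sum_ib_{ii}^2\Big)^{1/2}\le4\delta,\qquad\sum_i|b_{ii}|N_i^{-1/2}\le6\delta .\tag{9}$$

*Step 2: moment bounds.* Say that $V$ has variance factor $d^2$ if $Ee^{tV}\le e^{d^2t^2/2}$ for all real $t$. Then
$$\|V\|_q\le d\sqrt q\qquad(q\ge2),$$
as follows from $|x|^q\le\{q/(et)\}^q(e^{tx}+e^{-tx})$ with $t=\sqrt q/d$.

We use two results of Hoeffding [10]. A centered variable with range of length $d$ has variance factor $d^2/4$. The moment generating function of a sum sampled without replacement is at most that of the corresponding sum sampled with replacement.

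By Lemma A.1, the two sums in (2) are independent and the second is normal. Applying the first result conditionally to each $\zeta_j$, we see that $s_i$ has variance factor $\beta^2\sum_jb_{ij}^2\le4\beta^2a_i^2$. Lemma A.1 also shows that $Z_i$ is standard normal and independent of $s_i$. Therefore
$$\big\||s_i|^3(1+|Z_i|)^2\big\|_k\le(2\beta a_i\sqrt{3k})^3(1+\sqrt{2k})^2\le188\beta^3a_i^3k^{5/2}.\tag{10}$$

The variable $\pi_i$ is the mean of the last $N_i+1$ labels, so $\pi_i-\tau$ has variance factor $1/(4N_i)$. Moreover,
$$\nu^2v_i=\pi_i(1-\pi_i)\Big(1+\frac1{N_i}\Big),\qquad\nu^2=\tau(1-\tau)\Big(1+\frac1{n-1}\Big).$$
Hence $\nu^2|v_i-1|\le|\pi_i-\tau|+1/(4N_i)$, and
$$\|v_i-1\|_q\le\tfrac12\beta^2(q/N_i)^{1/2}\qquad(q\ge2).\tag{11}$$

*Step 3: the terms of (8).* The first term has norm at most $2\delta\sqrt k$. By Lemma A.2, (10), and (11) with $q=3k$,
$$\Big\|\sum_iD_i\Big\|_k\le2632\beta^6k^{5/2}\delta+3k^{3/2}\delta .$$

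Split the last term as
$$\sum_ib_{ii}(g_i^2-1)-\sum_ib_{ii}(\zeta_i^2-v_i)-\sum_ib_{ii}(v_i-1).$$
A centered Gaussian quadratic form $V$ satisfies $\|V\|_k\le(k-1)\|V\|_2$ [13, Theorem 5.10]. By (9), the first sum therefore has norm at most $6k\delta$. The second is a martingale sum with $0\le\zeta_i^2\le\beta^2$. It has variance factor $4\beta^4\delta^2$, and hence norm at most $2\beta^2\sqrt k\,\delta$. By (9) and (11), the third has norm at most $3\beta^2\sqrt k\,\delta$.

Adding these bounds gives at most $2640\beta^6k^{5/2}\delta$. The lemma follows because $\beta^6=64\tau^{-3}$. □

**Proof of Theorem 3.2.** Take $m=0$ and $\theta=0$ in Lemma A.3. □

**Proof of Theorem 3.3.** (a) For $i\ne j$ we have $K^U_{ij}=K_{ij}-d_i-d_j$, where
$$d_i=\frac{r_i}{n-2}-\frac{r}{2(n-1)(n-2)},\qquad|d_i|\le\tfrac52B_K .$$
Thus $a_1\le24B_K/\sqrt n$, and $\delta^3\le a_1\sigma^2/2$ gives the first inequality.

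If $\sum_iu_i=0$, then
$$u^\top K^Uu=\sum_{i,j}u_iu_jK_{ij}-\sum_iu_i^2(K_{ii}-2d_i)\ge-6B_K\|u\|^2 .$$
Every eigenvalue of $A$ is therefore at least $-24B_K/n$, which gives the second inequality.

(b) Rescale so that $M_2=1$, and index the observations in their original order. In this part, constants may depend on the lower bound for $\tau$. Since $P_1,P_2\le P/\tau$, absolute moments of $\tilde K(y_i,y_j)$, $i\ne j$, are at most $\tau^{-2}$ times those under $P\times P$.

Let $G$ have zero diagonal and off-diagonal entries $\tilde K(y_i,y_j)$. U-centering removes additive terms, so $G^U=K^U$. For the Frobenius norm,
$$E\|G\|_F^2=n^2+O(n),\qquad\operatorname{var}\|G\|_F^2\le Cn^3\rho_n,$$
because terms with disjoint indices are independent. Hence $\|G\|_F/n\to1$ in probability.

Let $R_i$ be the $i$th row sum of $G$, and let $P_{(i)}$ be the law of $y_i$. Since $\int\tilde K(y_i,y)P(dy)=0$,
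$$E(R_i\mid y_i)=-\int\tilde K(y_i,y)P_{(i)}(dy).$$
The summands of $R_i$ are independent given $y_i$, so $ER_i^2\le Cn$. The definition of U-centering now gives
$$\|G-G^U\|_F^2\le Cn^{-1}\sum_iR_i^2=O_p(n).$$
Since $nc_n\to1$, it follows that $\sigma^2\to2$ in probability.

The rows $G_i$ of $G$ satisfy
$$E\|G_i\|^3\le(E\|G_i\|^2\,E\|G_i\|^4)^{1/2}\le Cn^{3/2}\rho_n^{1/2}.$$
By Minkowski's inequality and $\rho_n\ge1$,
$$\delta\le c_n\Big\{\Big(\sum_i\|G_i\|^3\Big)^{1/3}+\|G-G^U\|_F\Big\}=O_p\{(\rho_n/n)^{1/6}\}.\qquad\square$$

**Lemma A.4.** *If $k\ge2$, $h>0$ and $kh\le c\,\sigma_+$, then for every $t$,*
$$\bar F(t-h)\le\{1+C(kh/\sigma_+)^{1/3}\}\max\{\bar F(t),e^{-k}\}.$$

**Proof of Lemma A.4.** Put $\mu_r=\max(\lambda_r,0)$, and rescale so that $\sum_r\mu_r^2=1$. For independent standard normal $z_r$, let
$$V=\sum_r\lambda_rz_r^2,\qquad\Gamma=\sum_r\mu_r^2z_r^2 .$$
The tail function of $V$ is $\bar F$. Set $x=(kh)^{1/3}$ and $s=x/k$. For small $c$ we have $x\le1/4$.

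Both $V$ and $\Gamma$ are nondecreasing functions of the independent variables $\lambda_rz_r^2$. Increasing events in independent variables are nonnegatively correlated [9]. Since $sx^2=h$,
$$P(V+s\Gamma\ge t)\ge\bar F(t-h)\,P(\Gamma\ge x^2).$$
For $u>0$ we have $Ee^{-u\Gamma}=\prod_r(1+2u\mu_r^2)^{-1/2}\le(2u)^{-1/2}$. Markov's inequality with $u=1/(2x^2)$ gives $P(\Gamma<x^2)\le\sqrt e\,x$.

The variable $V+s\Gamma$ is obtained from $V$ by changing the variance of $z_r$ to $1+s\mu_r$. With $d_r=s\mu_r/(1+s\mu_r)$, the likelihood ratio of this change is
$$L=\prod_r(1-d_r)^{1/2}e^{d_rz_r^2/2}\le\exp\Big\{\tfrac12\sum_rd_r(z_r^2-1)\Big\}.$$
Let $q=1/(2s)>1$, so that $qd_r/2\le\mu_r/4$. Since $\log Ee^{u(z_r^2-1)}\le2u^2$ for $0\le u\le1/4$, we get $EL^q\le e^{1/8}$. By Hölder's inequality,
$$P(V+s\Gamma\ge t)\le e^{s/4}\bar F(t)^{1-2s}\le e^{3x}\max\{\bar F(t),e^{-k}\}.$$
The lemma follows, since $e^{3x}/(1-\sqrt e\,x)\le1+Cx$. □

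**Proof of Theorem 3.4.** The numbers $k$ and $\eta$ are constants under $P_*$. Theorem 3.2 and Markov's inequality give
$$P_*(\tilde T_n\ne T_n^*)=P_*(|T_n^*-T_n|>\eta)\le e^{-k}.\tag{12}$$

If $\epsilon<e^{-k}$, the test never rejects and (a) holds. Otherwise, by (12), its rejection probability differs by at most $e^{-k}$ from $P_*(p^*\le\epsilon-e^{-k})=\epsilon-e^{-k}$. This proves (a).

Inequality (12) also implies, for every real $t$,
$$\Pi(t+\eta)-e^{-k}\le\bar F(t)\le\Pi(t-\eta)+e^{-k}.\tag{13}$$
Since $|\tilde T_n-T_n|\le\eta$ always, (b) follows.

By (13), both $\tilde p$ and $p_{\rm perm}$ lie between $\bar F(T_n+\eta)-e^{-k}$ and $\bar F(T_n-\eta)+e^{-k}$. Hence
$$|\tilde p-p_{\rm perm}|\le\bar F(T_n-\eta)-\bar F(T_n+\eta)+2e^{-k}.\tag{14}$$
The Carbery–Wright inequality [2] states that a nonzero polynomial $V$ of degree at most two in standard normal variables satisfies $P\{|V|\le u(EV^2)^{1/2}\}\le C\sqrt u$. Apply it to the mixture (5) minus a constant, whose second moment is at least $\sigma^2$. Together with (14), this gives (c).

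For (d), apply Lemma A.4 with $t=T_n+\eta$ and $h=2\eta$. Let $M=\max\{\bar F(T_n+\eta),e^{-k}\}$ and $x=C(2k\eta/\sigma_+)^{1/3}$, where $x\le1$ for small $c$. Then
$$\bar F(T_n-\eta)\le(1+x)M,\qquad M\le p_{\rm perm}+e^{-k},\qquad M\le\tilde p .$$
Both p-values thus lie between $M-e^{-k}$ and $(1+x)M+e^{-k}$. Their difference is at most $xM+2e^{-k}\le xp_{\rm perm}+3e^{-k}$. □

**Proof of Corollary 3.1.** Since $\delta\le\sigma$, (6) gives
$$\eta/\sigma\le C\tau^{-3}(\delta/\sigma)^{3/8},\qquad k\eta/\sigma\le C\tau^{-3}(\delta/\sigma)^{1/8}.\tag{15}$$
Also $k\to\infty$ as $\delta/\sigma\to0$. Part (a) follows from Theorem 3.4(c).

Under the null sequence in (b), (12) shows that $\tilde p-p^*\to0$ in probability. As $p^*$ is uniform, part (a) implies that the three decisions agree with probability tending to one. Contiguity transfers this to the alternatives.

In (c), Theorem 3.3(a) gives $\delta/\sigma=O(n^{-1/6})$ and $\sigma_+\ge\sigma/2$ with probability tending to one. The assertion follows from (15) and Theorem 3.4(d). □

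**Proof of Theorem 4.1.** The first assertion is Lemma A.1 with $i=m$. There are at most $2^m\le n$ feasible values of $(\ell_1,\dots,\ell_m)$, with probabilities
$$\binom{n-m}{n_1-\ell_1-\dots-\ell_m}\Big/\binom n{n_1}.$$
Given any of them, $T^*_{n,m}$ is a known quadratic polynomial in standard normal variables. Its law is continuous because of the independent term $\delta Z_m$.

The ordering of the rows gives $a_{m+1}\le\sigma/\sqrt{m+1}$, and hence
$$\sum_{i>m}a_i^3\le\sigma^3(m+1)^{-1/2}=\delta^3 .$$
Lemma A.3 with $\theta=1$ therefore yields (12) for $T^*_{n,m}$. The proofs of Theorem 3.4(a) and (b) use only (12) and the continuity of the null law. The bounds on $\eta$ and $k$ follow from (6), (7) and (15). □
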